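# A Vanishing Perturbation Accelerates Gradient Descent and Perturbed Ascent for Nonconvex Functional Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent and perturbed ascent (GDPA) is a single-loop method for smooth nonconvex problems with $m$ nonconvex inequality constraints. It was proposed with a constant dual perturbation and an $\mathcal O(\epsilon^{-3})$ bound for reaching an $\epsilon$-KKT point. We show that the same updates are faster when the perturbation decays in proportion to the primal step-size, because the multiplier then stores momentum.

Assume bounded Lipschitz gradients, an objective bounded below, a uniform Mangasarian–Fromovitz condition and a feasible start. With suitable parameters, GDPA needs $\mathcal O(\epsilon^{-5/2})$ iterations, with a dimension-free constant. If the domain is compact and the problem is semialgebraic, or definable in an o-minimal structure, it needs only $\mathcal O(\epsilon^{-3/2})$ iterations. For $C^{k+1}$ functions of $d<k$ variables on a compact definable domain, the bound is $\mathcal O(\epsilon^{-3/2-d/k})$. The last two constants depend on the problem, but no linear independence, strict complementarity or Łojasiewicz exponent is assumed. One step-size rule attains all three bounds without knowing $\epsilon$ or which case applies. Under the regularity condition of the original GDPA paper, the same bounds hold from any start after $m+1$ elastic variables are added.

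## 1 Introduction

We study the problem

$$\mathbb P1:\qquad \min_{x\in\mathcal X}\ f(x)\quad\text{subject to}\quad g(x)\le0. \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is closed, convex and easy to project onto. The functions $f$ and $g=(g_1,\dots,g_m)$ are smooth and may be nonconvex, and $J$ is the Jacobian of $g$.

Lu (2022) asked whether a method that alternates one primal and one dual gradient step can compete with nested methods on (1). GDPA was the proposed answer, with a stated complexity of $\mathcal O(\epsilon^{-3})$. Faster single-loop methods have since appeared for related problems, using extrapolation and moving proximal centers. We show that GDPA needs neither addition, and that on large classes of problems its exponent is $3/2$.

### 1.1 Motivating Examples

**Neyman–Pearson classification.** One minimizes the loss on one class subject to bounds on the other losses. With sigmoid or softmax losses and weights in a ball or box, the problem is definable.

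**Constrained Markov decision processes.** In a finite discounted model, each value function is a rational function of the policy, and the policies form a product of simplices. The problem is semialgebraic.

In both examples, our $\mathcal O(\epsilon^{-3/2})$ bound applies whenever one of the two regularity conditions in Section 3.1 holds.

### 1.2 Related Work

**Table 1.** Methods that use only gradients and simple projections or proximal maps.

| Algorithm | Problem | Implementation | Complexity |
|---|---|---|---|
| IALM (Z. Li et al., 2021) | nonconvex equalities | triple-loop | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| IPPP (Q. Lin et al., 2022) | nonconvex inequalities | triple-loop | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| GDPA, constant $\tau$ (Lu, 2022) | nonconvex inequalities | single-loop | $\mathcal O(\epsilon^{-3})$ |
| AIPP-S (Kong and Monteiro, 2021) | nonconvex–concave minimax | multi-loop | $\mathcal O(\epsilon^{-5/2})$ |
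| Fast LRALM (L. Li et al., 2026) | Lipschitz composite | single-loop, with momentum | $\mathcal O(\epsilon^{-5/2})$ |
| **GDPA, vanishing $\tau_r$** | nonconvex inequalities | single-loop | $\mathcal O(\epsilon^{-5/2})$ |
| **GDPA, vanishing $\tau_r$** | same, compact and definable | single-loop | $\mathcal O(\epsilon^{-3/2})$, problem-dependent constant |

**Penalty and Augmented Lagrangian Methods.** The first three rows use versions of the regularity condition of Sahin et al. (2019). Dual perturbation goes back at least to Koshal et al. (2011) and Hajinezhad and Hong (2019). L. Li et al. (2026) prove a tight $\epsilon^{-3}$ bound for a family of constant-penalty methods, and reach $\epsilon^{-5/2}$ by adding Nesterov extrapolation.

**Min-Max Algorithms.** For game stationarity in nonconvex–concave problems, $5/2$ is the optimal exponent for deterministic first-order methods (Pan et al., 2026). A single-loop extragradient method with momentum attains it (M. Zhang et al., 2026).

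**Methods for Definable Problems.** Josz (2023) proves an $o(1/T)$ rate for the smallest gradient norm of unconstrained gradient descent on definable functions with bounded gradient trajectories. Xu et al. (2026) obtain convergence and local rates for penalty-type methods from the Kurdyka–Łojasiewicz property. We instead use a quantitative Sard theorem in the style of Yomdin (1983), which gives one exponent for all definable problems.

### 1.3 Main Contributions of This Work

- **Acceleration without a new algorithm.** Under Assumptions 1 and 2 below and a feasible start, changing only the parameter schedule improves GDPA to $\mathcal O(\epsilon^{-5/2})$.
- **Rates below $\epsilon^{-2}$.** Under the same assumptions, GDPA needs $\mathcal O(\epsilon^{-3/2})$ iterations on every compact definable problem. It needs $\mathcal O(\epsilon^{-3/2-\eta})$ iterations, for any $\eta>0$, on every $C^\infty$ problem with a compact definable domain. We know no earlier exponent below $2$ for a single-loop gradient method on either whole class.
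- **One rule, and the original regularity condition.** A single adaptive schedule attains these rates. With elastic variables, they hold under the assumptions of Lu (2022) from any start.

An exact penalty turns (1) into a Lipschitz composite problem, so we do not claim the exponent $5/2$ itself as new. The new points are that GDPA attains it and that the same run attains the faster rates.

## 2 GDPA with a Vanishing Perturbation

Given $x_r\in\mathcal X$ and $\lambda_r\ge0$, GDPA computes

$$
\begin{aligned}
\mu_r&=\big[(1-\tau_r)\lambda_r+\beta_rg(x_r)\big]_+,\\
x_{r+1}&=\mathcal P_{\mathcal X}\big(x_r-\alpha_r(\nabla f(x_r)+J(x_r)^{\mathsf T}\mu_r)\big),\\
\lambda_{r+1,i}&=\begin{cases}\big[(1-\tau_r)\lambda_{r,i}+\beta_rg_i(x_{r+1})\big]_+,&\mu_{r,i}>0,\\0,&\mu_{r,i}=0.\end{cases}
\end{aligned}\tag{2}
$$

These are the updates of Lu (2022), except that $\tau$ may depend on $r$. We fix $K,\kappa>0$ and tie all parameters to one nondecreasing sequence $t_r$:

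$$\tau_r=\frac1{t_r},\qquad \alpha_r=\frac1{Kt_r},\qquad \beta_r=\kappa Kt_r,\qquad \gamma_r\triangleq\frac{\tau_r}{\beta_r}=\frac1{\kappa Kt_r^2}. \tag{3}$$

For $r\ge1$, define the speed $s_r\ge0$ by

$$s_r^2\triangleq\frac{\|x_r-x_{r-1}\|^2}{\alpha_r^2}+\frac{\|\mu_r-\mu_{r-1}\|^2}{\kappa}.$$

The adaptive schedule sets $t_1=t_0$ and

$$t_{r+1}=\begin{cases}t_r+1/512,&s_r\le t_r^{-2},\\ t_r,&\text{otherwise}.\end{cases} \tag{4}$$

*Remark 1.* With frozen parameters, a fixed point of (2) has constraint violation $\gamma\|\mu\|$. Constant $\tau$ gives $\gamma\asymp\alpha$, whereas (3) gives $\gamma\asymp\alpha^2$. Accuracy $\epsilon$ therefore permits a step-size of order $\sqrt\epsilon$ instead of $\epsilon$.

To see why such a small $\tau$ can be stable, take $\mathcal X=\mathbb R^d$, affine $g$ and positive multipliers. With $\theta=1-\tau$ and $\hat x_r=x_r+\theta(x_r-x_{r-1})$, eliminating $\mu$ gives

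$$x_{r+1}=\hat x_r-\alpha\tau\big(\nabla f(x_r)+\gamma^{-1}J^{\mathsf T}g(\hat x_r)\big)-\alpha\theta\big(\nabla f(x_r)-\nabla f(x_{r-1})\big).$$

This is a momentum method for the quadratic penalty, with friction $\tau$. The last term cancels at most $\alpha L_f$ of that friction, where $L_f$ is the Lipschitz constant of $\nabla f$.

## 3 Theoretical Guarantees

Write $\mathcal L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$, and let $\mathcal N$ denote a normal cone. For $x\in\mathcal X$ and $\mu\ge0$, set

$$R_1=\operatorname{dist}\big(\nabla_x\mathcal L(x,\mu),-\mathcal N_{\mathcal X}(x)\big),\qquad R_2=\operatorname{dist}\big(g(x),\mathcal N_{\mathbb R^m_+}(\mu)\big),\qquad R=R_1+R_2.$$

Explicitly, $R_2^2=\sum_{\mu_i>0}g_i(x)^2+\sum_{\mu_i=0}[g_i(x)]_+^2$.

**Definition 1.** The pair $(x,\mu)$ is *$\epsilon$-KKT* if $R(x,\mu)\le\epsilon$.

Such a pair satisfies $\|g_+(x)\|\le\epsilon$ and $\sum_i|\mu_ig_i(x)|\le\|\mu\|\epsilon$. Our multipliers are bounded, so this implies the criterion of Lu (2022) up to a constant factor.

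### 3.1 Assumptions

**Assumption 1** (Smoothness and boundedness). The functions $f,g$ are $C^1$ near $\mathcal X$. On $\mathcal X$, the maps $\nabla f$ and $J$ are Lipschitz with constants $L_f$ and $L_J$. Moreover $\|\nabla f\|\le M$, $\|J\|\le U$ and $f\ge f^\star$ there, with $M,U>0$.

We use one of the following two regularity conditions.

**Assumption 2** (Uniform Mangasarian–Fromovitz condition). There are $\sigma\in(0,U]$ and $\delta\in(0,\infty]$ such that

$$\operatorname{dist}\big(J(x)^{\mathsf T}\mu,-\mathcal N_{\mathcal X}(x)\big)\ge\sigma\|\mu\|\qquad\text{whenever }R_2(x,\mu)\le\delta.$$

**Assumption 3** (Regularity condition of Lu, 2022). There is $\sigma_0>0$ such that

$$\operatorname{dist}\big(J(x)^{\mathsf T}g_+(x),-\mathcal N_{\mathcal X}(x)\big)\ge\sigma_0\|g_+(x)\|\qquad\text{for all }x\in\mathcal X.$$

The faster rates depend on how few values $f$ takes at approximate KKT pairs.

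**Definition 2.** A number $\nu\in(0,1]$ is a *Sard exponent* of (1) if, for every $\Lambda>0$, there is $C$ with the following property. For all sufficiently small $s>0$, the set

$$\mathcal V(s)=\{f(x):\ R(x,\mu)\le s\text{ for some }\mu\ge0\text{ with }\|\mu\|\le\Lambda\}$$

is covered by at most $Cs^{\nu-1}$ intervals of length $s$. By convention, $0$ is a Sard exponent of every problem.

"Definable" refers to a fixed o-minimal structure on the real field. Examples include semialgebraic sets and functions, and analytic functions restricted to compact semialgebraic sets (van den Dries and Miller, 1996).

**Proposition 1.** *Let $\mathcal X$ be compact and definable.*

*(a) If $f,g$ are $C^1$ and definable near $\mathcal X$, then $1$ is a Sard exponent.*

*(b) If $f,g$ are $C^{k+1}$ near $\mathcal X$ with $k>d$, then $1-d/k$ is a Sard exponent.*

### 3.2 Convergence Rate

Let $F_0=f(x_0)-f^\star$. We choose positive parameters such that

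$$
\begin{gathered}
\kappa\le\frac1{128U^2},\qquad K\ge24(L_f+L_J\Lambda),\qquad \sigma\Lambda\ge\max\{41M,\sqrt{270KF_0}\},\\
t_0\ge\frac1{\sqrt\kappa}\max\Big\{\frac{37}{\sigma},\frac{\sigma\Lambda}{K\delta}\Big\},\qquad 0\le t_{r+1}-t_r\le\frac1{512}.
\end{gathered}\tag{5}
$$

Such parameters exist: put $K=24(L_f+L_J\Lambda)+1$ and take $\Lambda$ large. The number $\Lambda$ does not appear in the updates.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $x_0$ is feasible, $\lambda_0=0$, and the parameters satisfy (3) and (5). Let $\nu\in[0,1]$ be a Sard exponent of (1). Then $\|\mu_r\|\le\Lambda$ for all $r$, and the following hold.*

*(a) With schedule (4), for every $\epsilon\in(0,1]$, some $(x_r,\mu_r)$ with $r\le C\epsilon^{-5/2+\nu}$ is $\epsilon$-KKT.*

*(b) Let $q=1/(5-2\nu)$ and $t_r=t_0+r^q/512$. For every integer $T\ge2$, at least three quarters of the indices $r\in[T,2T)$ satisfy $R(x_r,\mu_r)\le CT^{-2q}$.*

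*The constant $C$ depends only on the constants in the assumptions, on $F_0$, on the parameters and, if $\nu>0$, on the constants in Definition 2.*

**Corollary 1.** *Under the hypotheses of Theorem 1, GDPA with schedule (4) reaches an $\epsilon$-KKT pair within*

- *$\mathcal O(\epsilon^{-5/2})$ iterations in general;*
- *$\mathcal O(\epsilon^{-3/2})$ iterations in case (a) of Proposition 1;*
- *$\mathcal O(\epsilon^{-3/2-d/k})$ iterations in case (b) of Proposition 1.*

*Remark 2.* For $\nu=1$, Theorem 1(b) uses $\alpha_r\asymp1/\beta_r\asymp r^{-1/3}$, the orders used by Lu (2022). Taking $\tau_r\asymp r^{-1/3}$ as well gives the rate $T^{-2/3}$ in place of $T^{-1/3}$.

**Infeasible Starts.** Under Assumption 3, set $\rho=2M/\sigma_0$ and $\mathcal K=\{(w,\xi)\in\mathbb R^m\times\mathbb R:\|w\|\le\xi\}$. Consider

$$\mathbb P2:\qquad \min_{x\in\mathcal X,\ (w,\xi)\in\mathcal K}\ f(x)+\rho\xi\quad\text{subject to}\quad g(x)-w\le0.$$

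This is a conic form of the classical elastic reformulation (Gill et al., 2005). Projection onto $\mathcal K$ has a closed form.

**Theorem 2.** *Suppose that (1) satisfies Assumptions 1 and 3 and has Sard exponent $\nu$. Let $x_0\in\mathcal X$ be arbitrary. Then $\mathbb P2$ satisfies Assumptions 1 and 2 with $\sigma=1/\sqrt2$ and $\delta=\infty$.*

*Run GDPA on $\mathbb P2$ from $(x_0,g_+(x_0),\|g_+(x_0)\|)$ with $\lambda_0=0$, using (3) and (5) for $\mathbb P2$. Then the conclusions of Theorem 1 hold for $(x_r,\mu_r)$, with the residual $R$ of the original problem (1), for all sufficiently small $\epsilon$ and sufficiently large $T$.*

### 3.3 Convergence Analysis

**The Multiplier as Momentum.** We first eliminate $\lambda_r$. Put $\theta_r=1-\tau_r$.

**Lemma 1.** *For any positive step-sizes, any $\tau_r\in(0,1)$, all $r\ge1$ and every $i$,*

$$\mu_{r,i}=\Big[\theta_r\mu_{r-1,i}+\beta_rg_i(x_r)+\theta_r\beta_{r-1}\big(g_i(x_r)-g_i(x_{r-1})\big)\mathbf 1\{\mu_{r-1,i}>0\}\Big]_+.$$

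*Moreover, $\mu_{r,i}=0$ implies $g_i(x_r)\le0$, for all $r\ge0$.*

GDPA thus extrapolates the constraint values, except when a multiplier leaves zero. At those steps the natural energy can increase. We construct a potential $V_r$ that pays for this increase.

**Lemma 2.** *Assume Assumption 1, (3) and (5), with $\sigma\le U$, and let $r\ge1$. If $\|\mu_{r-1}\|\le\Lambda$, then*

$$V_r\ge\tfrac{31}{32}f(x_r)+\frac{s_r^2}{10K},\qquad R_1(x_r,\mu_r)\le2s_r,\qquad R_2(x_r,\mu_r)\le\frac{2\alpha_rs_r}{\sqrt\kappa}+\gamma_r\Lambda. \tag{6}$$

*If also $\|\mu_r\|\le\Lambda$, then*

$$V_r\le\tfrac{31}{32}f(x_r)+\frac{3s_r^2}K+5\gamma_r\Lambda^2,\qquad V_{r+1}\le V_r-\frac{\alpha_{r+1}s_{r+1}^2}{128}. \tag{7}$$

**Boundedness of the Multiplier.** The potential bounds the speed, and the speed bounds the next multiplier.

**Lemma 3.** *Under the hypotheses of Theorem 1, $\|\mu_r\|\le\Lambda$ for all $r$. In addition, $\sum_{r\ge2}\alpha_rs_r^2\le C$ and $R(x_r,\mu_r)\le C(s_r+t_r^{-2})$ for $r\ge1$.*

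**Counting Slow Iterations.** When the speed is small, $V_r$ lies near $\frac{31}{32}\mathcal V(s)$ for a small $s$. Since $V_r$ is monotone, it crosses this small set only once.

**Lemma 4.** *Under the hypotheses of Theorem 1, for all $B\ge t_0$ and $s\ge(2B)^{-2}$,*

$$\#\{r\ge2:\ B\le t_r<2B,\ s_r>s\}\le CBs^{\nu-2}.$$

## 4 Discussion

### 4.1 Regularity Condition

Suppose that $\mathcal X$ is compact. Then Assumption 2 follows from the Mangasarian–Fromovitz condition at feasible points: no nonzero $\mu\ge0$ supported on the active constraints satisfies $J(x)^{\mathsf T}\mu\in-\mathcal N_{\mathcal X}(x)$. Indeed, a sequence of unit multipliers violating Assumption 2 with $\sigma,\delta\to0$ would have such a $\mu$ as a limit point.

Assumption 3 concerns only the direction $g_+(x)$. When $\tau_r\to0$, the multiplier has a long memory and need not point in that direction. This is why Theorem 2 uses elastic variables. We do not know whether they can be removed.

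### 4.2 Comparison with Existing Works

**Primal-Dual Methods.** Lemma 1 relates GDPA to the method of Chambolle and Pock (2011) and to constraint extrapolation (Boob et al., 2023). Primal-dual interpretations of momentum are known in convex optimization (Lan and Zhou, 2018), as is the benefit of alternating updates (G. Zhang et al., 2022). Our potential builds on the heavy-ball energy (Polyak, 1964) and the primal-dual metric of He and Yuan (2012). We use no result of Lu (2022).

**Methods with Subproblems.** Prox-linear methods need $\mathcal O(\epsilon^{-2})$ outer iterations in the worst case, but solve a convex program in each one (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). We do not claim to improve on their evaluation counts.

**Lower Bounds.** The constants in Proposition 1 depend on the dimension and may be large. There is therefore no conflict with the dimension-free $\Omega(\epsilon^{-2})$ bound of Carmon et al. (2020). We prove no lower bound for general algorithms on (1).

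## 5 A Limiting Example

For an integer $N\ge2$, take

$$\mathcal X=[-1,1]^2,\qquad f(a,b)=-a+\frac{b^{2N}}{2N},\qquad g(a,b)=a,\qquad x_0=(0,1),\qquad\lambda_0=0.$$

This polynomial problem satisfies Assumptions 1–3. Write $R^{(r)}=R(x_r,\mu_r)$.

**Proposition 2.** *If $\alpha_r\le1/2$, $\alpha_r\beta_r\le1$ and $\tau_r\in(0,1)$ for all $r$, then*

$$\max\{R^{(r)},R^{(r+1)}\}\ge\min\Big\{\frac14,\frac{\tau_{r+1}}{3+\beta_{r+1}}\Big\},\qquad R^{(r)}\ge\Big(1+C_N\sum_{j<r}\alpha_j\Big)^{-\frac{2N-1}{2N-2}}.$$

Under (3) with $t_r\asymp r^q$ and $0<q<1$, these bounds have orders $r^{-2q}$ and $r^{-(1-q)(2N-1)/(2N-2)}$. Since $N$ is arbitrary, no such power law improves the exponent $2/3$ in Theorem 1(b) over all polynomial problems. With constant $\tau$ and $\alpha_r\asymp1/\beta_r\asymp r^{-q}$, the corresponding limit is $1/2$, and for $q=1/3$ it is $1/3$.

## 6 Concluding Remark

A perturbation proportional to the primal step-size is enough to stabilize GDPA, and it turns the multiplier into a momentum variable. Under the assumptions of Theorem 1 or Theorem 2, this gives the exponent $5/2$ in general and $3/2$ on compact definable problems. The parameters in (5) still depend on problem constants. Choosing them automatically is left open.

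## A Preliminaries

### A.1 Notations

Write $f_r=f(x_r)$, $\nabla f_r=\nabla f(x_r)$, $g_r=g(x_r)$, $J_r=J(x_r)$ and $\ell=L_f+L_J\Lambda$. Define

$$u_r=x_{r+1}-x_r,\qquad \Delta_r=g_{r+1}-g_r,\qquad v_r=\mu_r-\mu_{r-1},$$

$$\vartheta_r=\frac{\theta_r\beta_{r-1}}{\beta_r},\qquad p_r=\vartheta_r\Delta_{r-1},\qquad y_r=\frac{\mu_r-\theta_r\mu_{r-1}}{\beta_r}=\frac{v_r}{\beta_r}+\gamma_r\mu_{r-1}.$$

The primal update provides $n_r\in\mathcal N_{\mathcal X}(x_{r+1})$ such that

$$\frac{u_r}{\alpha_r}+\nabla f_r+J_r^{\mathsf T}\mu_r+n_r=0. \tag{8}$$

Convexity of $\mathcal X$ gives $\omega_r\triangleq\langle n_r,u_r\rangle\ge0$ and $\langle n_{r-1},u_r\rangle\le0$. The letter $C$ denotes constants with the dependence stated in Theorem 1.

### A.2 Inequalities

Since $\sigma\le U$, conditions (5) give $t_0>32$ and $M\le UΛ$. Consequently,

$$\tau_r\le\tfrac1{32},\qquad 1\le\frac{\alpha_r}{\alpha_{r+1}}\le1.01,\qquad 0.96\le\vartheta_r\le\theta_r,\qquad \ell\alpha_r\le\frac{\tau_r}{24},\qquad \|\Delta_r\|^2\le\frac{\|u_r\|^2}{128\kappa}. \tag{9}$$

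We also use $\alpha_r\beta_r=\kappa$, $\tau_r=K\alpha_r$ and $\alpha_rs_r^2=\|u_{r-1}\|^2/\alpha_r+\|v_r\|^2/\beta_r$.

## B On the Descent of the Potential Function

### B.1 Dual Recursion: Proof of Lemma 1

Fix a coordinate and omit its index. Since $\lambda_r\ge0$, the equality $\mu_r=0$ forces $g_r\le0$.

If $\mu_{r-1}=0$, then $\lambda_r=0$ and $\mu_r=[\beta_rg_r]_+$, as claimed. If $\mu_{r-1}>0$, then $\lambda_r=[a]_+$, where

$$a=\theta_{r-1}\lambda_{r-1}+\beta_{r-1}g_r=\mu_{r-1}+\beta_{r-1}\Delta_{r-1}.$$

It remains to check that $[\theta_r[a]_++\beta_rg_r]_+=[\theta_ra+\beta_rg_r]_+$. This is clear if $a\ge0$. If $a<0$, then $g_r<0$ and both sides vanish. ∎

In each coordinate, Lemma 1 reads

$$y_r=\max\big\{g_r+p_r\mathbf 1\{\mu_{r-1}>0\},\ -\theta_r\mu_{r-1}/\beta_r\big\}. \tag{10}$$

### B.2 The Energy of One Constraint

For each coordinate and each $r\ge1$, define

$$E_r=\begin{cases}0,&\mu_{r-1}=0,\\ \frac12y_r^2-p_ry_r-\psi_r,&\mu_{r-1}>0,\end{cases}\qquad\text{where }\psi_r=2[p_r]_+^2\,\mathbf 1\{g_r>0\}.$$

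**Lemma 5.** *Let $e_r=\Delta_r-p_r$. In each coordinate,*

$$\tfrac14y_r^2-3\Delta_{r-1}^2\le E_r\le y_r^2+\tfrac12\Delta_{r-1}^2, \tag{11}$$

$$E_{r+1}-E_r-y_r\Delta_r\le16e_r^2. \tag{12}$$

*Proof.* If $\mu_{r-1}=0$, then $g_{r-1}\le0$ and $y_r=[g_r]_+\le|\Delta_{r-1}|$, so (11) holds. Otherwise (11) follows from Young's inequality and $|p_r|\le|\Delta_{r-1}|$.

Let $\Gamma$ be the left side of (12). Write $y,p,e,D$ for $y_r,p_r,e_r,\Delta_r$, and use primes for index $r+1$. Then $p=D-e$, $p'=\vartheta_{r+1}D$ and $\frac52p'^2\ge2.3D^2$.

**Case 1: $\mu_r=0$.** Here $E_{r+1}=0$ and $\psi_r=0$. If $\mu_{r-1}=0$, then $y=0$ and $\Gamma=0$. Otherwise $\Gamma=-\frac12y^2-ye\le\frac12e^2$.

**Case 2: $\mu_{r-1}=0<\mu_r$.** Here $E_r=0$ and $0<y=g_r\le\Delta_{r-1}=p/\vartheta_r$. By (10),

$$y'=\max\{y+D+p',\,-\vartheta_{r+1}y\}.$$

If $D\ge0$, then $g_{r+1}>0$ and $y'=y+D+p'$. Hence

$$\Gamma=\tfrac12y^2+\tfrac12D^2-\tfrac52p'^2\le1.1(D^2+e^2)+0.5D^2-2.3D^2\le1.1e^2.$$

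If $D<0$, then $|y'|\le y$ and $|e|=p+|D|\ge0.96(y+|D|)$. Hence

$$\Gamma\le\tfrac12y^2+2y|D|\le(y+|D|)^2\le1.1e^2.$$

**Case 3: $\mu_{r-1}>0$ and $\mu_r>0$.** Here $y=g_r+p$, so $g_{r+1}=y+e$. By (10), $y'=y+e+p'+a$ for some $a\ge0$ with $ay'\le0$. Expanding the squares gives

$$\Gamma=ay'+\tfrac12e^2-\tfrac12(a+p')^2+\psi_r-\psi_{r+1}.$$

If $\psi_r=0$, then $\Gamma\le\frac12e^2$. Otherwise $g_r>0$ and $p>0$.

- If $D\le0$, then $p\le|e|$, so $\Gamma\le\frac52e^2$.
- If $D>0$, then $g_{r+1}>0$, $a=0$ and $\psi_{r+1}=2p'^2$. Therefore
$$\Gamma\le\tfrac12e^2+2(D-e)^2-2.3D^2\le\big(\tfrac52+\tfrac4{0.3}\big)e^2\le16e^2.$$

This covers all cases. ∎

### B.3 Construction of the Potential: Proof of Lemma 2

For $r\ge1$, define

$$H_r=\frac{\|u_{r-1}\|^2}{2\kappa}+\sum_{i=1}^mE_{r,i},\qquad W_r=\mathcal L(x_r,\mu_r)-\frac{\gamma_r}2\|\mu_r\|^2,$$

$$V_r=f_r+\frac{H_r}{\gamma_r}-\frac{W_r}{32}+2\Lambda^2\gamma_r.$$

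**Step 1: Size of the potential.** By (9) and (11),

$$\tfrac14\big(\|u_{r-1}\|^2/\kappa+\|y_r\|^2\big)\le H_r\le\|u_{r-1}\|^2/\kappa+\|y_r\|^2.$$

Substitute $y_r=v_r/\beta_r+\gamma_r\mu_{r-1}$. If $\|\mu_{r-1}\|\le\Lambda$, we obtain

$$\frac{s_r^2}{8K}-\frac{\gamma_r\Lambda^2}4\le\frac{H_r}{\gamma_r}\le\frac{2s_r^2}K+2\gamma_r\Lambda^2. \tag{13}$$

Off the support of $\mu_r$ we have $g_r\le0$. On the support, (10) gives $g_r=y_r-p_r\mathbf 1\{\mu_{r-1}>0\}$. Hence

$$R_2(x_r,\mu_r)\le\zeta_r\triangleq\|y_r\|+\|\Delta_{r-1}\|,\qquad \zeta_r^2\le8H_r,$$

$$|\langle\mu_r,g_r\rangle|\le\|\mu_r\|\zeta_r\le\frac{\gamma_r}2\|\mu_r\|^2+\frac{4H_r}{\gamma_r}.$$

It follows that

$$\frac{7H_r}{8\gamma_r}\le V_r-\tfrac{31}{32}f_r-2\Lambda^2\gamma_r\le\frac{9H_r}{8\gamma_r}+\frac{\gamma_r\|\mu_r\|^2}{32}.$$

Together with (13), this proves the lower bound on $V_r$ in (6) and the upper bound in (7).

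**Step 2: Residuals.** Equation (8) at index $r-1$ gives

$$R_1\le\|\nabla_x\mathcal L(x_r,\mu_r)+n_{r-1}\|\le(\alpha_{r-1}^{-1}+\ell)\|u_{r-1}\|+U\|v_r\|\le2s_r.$$

Also,

$$\zeta_r\le\|v_r\|/\beta_r+\gamma_r\Lambda+U\|u_{r-1}\|\le2\alpha_rs_r/\sqrt\kappa+\gamma_r\Lambda.$$

This completes (6). From now on, assume $\|\mu_{r-1}\|,\|\mu_r\|\le\Lambda$.

**Step 3: Primal dissipation.** Put $z=u_r-\vartheta_ru_{r-1}$ and $Q=\|u_r\|^2+\|u_{r-1}\|^2$. Subtract $\theta_r$ times (8) at index $r-1$ from (8) at index $r$. Take the inner product with $u_r/\beta_r$ and use $\langle n_{r-1},u_r\rangle\le0$. This gives

$$\frac{\langle z,u_r\rangle}\kappa+\gamma_r\langle\nabla f_r,u_r\rangle+\langle y_r,J_ru_r\rangle+\frac{\omega_r}{\beta_r}\le\frac\ell{\beta_r}\|u_{r-1}\|\|u_r\|.$$

We have $\|y_r\|\le2\Lambda/\beta_r$ and $\gamma_r\le1/\beta_r$. Replacing $\langle\nabla f_r,u_r\rangle$ by $f_{r+1}-f_r$, and $J_ru_r$ by $\Delta_r$, therefore costs at most $\ell\|u_r\|^2/\beta_r$. Thus

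$$\frac{\|u_r\|^2-\vartheta_r^2\|u_{r-1}\|^2+\|z\|^2}{2\kappa}+\gamma_r(f_{r+1}-f_r)+\langle y_r,\Delta_r\rangle+\frac{\omega_r}{\beta_r}\le\frac{3\ell Q}{2\beta_r}\le\frac{\tau_rQ}{16\kappa}. \tag{14}$$

Taylor expansion at $x_r$ gives $\|e_r\|\le U\|z\|+L_JQ/2$. For $j=r-1,r$, the primal update gives $\|u_j\|\le\alpha_j(M+U\Lambda)\le2U\Lambda\alpha_j$. By (9), this implies $L_J\|u_j\|\le U\tau_r/11$. Therefore

$$16\|e_r\|^2\le32U^2\|z\|^2+8L_J^2Q^2\le\frac{\|z\|^2}{4\kappa}+\frac{\tau_rQ}{16\kappa}. \tag{15}$$

Next, $Q\le3\|u_{r-1}\|^2+2\|z\|^2$ and $1-\vartheta_r^2\ge\frac32\tau_r$. These imply

$$\frac{(1-\vartheta_r^2)\|u_{r-1}\|^2}{2\kappa}+\frac{\|z\|^2}{4\kappa}\ge\frac{\tau_rQ}{4\kappa}. \tag{16}$$

Sum (12) over the coordinates and add (14). Apply (15) and (16), and divide by $\gamma_r$. The result is

$$f_{r+1}-f_r+\frac{H_{r+1}-H_r}{\gamma_r}\le-\frac{\|u_r\|^2}{8\alpha_r}-\frac{\omega_r}{\tau_r}. \tag{17}$$

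**Step 4: Dual dissipation.** Smoothness and (8) give

$$\mathcal L(x_{r+1},\mu_r)-\mathcal L(x_r,\mu_r)\ge-\Big(\frac1{\alpha_r}+\frac\ell2\Big)\|u_r\|^2-\omega_r.$$

If $\mu\ge0$ and $v=[\mu+h]_+-\mu$, then $\|v\|^2\le\langle h,v\rangle$. Applying this to Lemma 1 with $v=v_{r+1}$ yields

$$\langle v,g_{r+1}\rangle\ge\frac{\|v\|^2}{\beta_{r+1}}+\gamma_{r+1}\langle v,\mu_r\rangle-\|v\|\|\Delta_r\|.$$

Add these two inequalities. Use (9), $\gamma_r\ge\gamma_{r+1}$, and

$$2\langle v,\mu_r\rangle=\|\mu_{r+1}\|^2-\|\mu_r\|^2-\|v\|^2,\qquad \|v\|\|\Delta_r\|\le\frac{\|v\|^2}{4\beta_{r+1}}+\frac{\|u_r\|^2}{64\alpha_r}.$$

We obtain

$$W_{r+1}-W_r\ge\frac{\|v_{r+1}\|^2}{2\beta_{r+1}}-\frac{2\|u_r\|^2}{\alpha_r}-\omega_r.$$

Subtracting $1/32$ of this inequality from (17) gives

$$f_{r+1}-f_r+\frac{H_{r+1}-H_r}{\gamma_r}-\frac{W_{r+1}-W_r}{32}\le-\frac{\alpha_{r+1}s_{r+1}^2}{64}. \tag{18}$$

**Step 5: Change of parameters.** Let $b=t_{r+1}-t_r\le1/512$. From (3),

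$$\frac1{\gamma_{r+1}}-\frac1{\gamma_r}\le2b\beta_{r+1},\qquad \gamma_r-\gamma_{r+1}\ge2b\tau_{r+1}\gamma_{r+1}.$$

By (13) at index $r+1$,

$$\beta_{r+1}H_{r+1}\le2\alpha_{r+1}s_{r+1}^2+2\tau_{r+1}\gamma_{r+1}\Lambda^2.$$

Hence

$$\Big(\frac1{\gamma_{r+1}}-\frac1{\gamma_r}\Big)H_{r+1}\le\frac{\alpha_{r+1}s_{r+1}^2}{128}+2\Lambda^2(\gamma_r-\gamma_{r+1}).$$

Adding this to (18) proves the descent inequality in (7). ∎

## C Upper Bound of the Multiplier: Proof of Lemma 3

Feasibility of $x_0$ and $\lambda_0=0$ give $\mu_0=0$. The first step is thus a projected gradient step for $f$ with $\alpha_0L_f\le1$. It follows that $f_1\le f_0$ and $\|u_0\|\le\alpha_0M$. Also,

$$\|\mu_1\|=\beta_1\|[g_1]_+\|\le1.01\kappa UM\le\Lambda,\qquad s_1^2\le2M^2.$$

By (7),

$$V_1\le\tfrac{31}{32}f_0+6M^2/K+5\gamma_0\Lambda^2.$$

Let $r\ge2$, and suppose that $\|\mu_j\|\le\Lambda$ for all $j<r$. Lemma 2 gives $V_r\le V_1$. Conditions (5) and the bounds (6) then imply

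$$s_r^2\le10KF_0+60M^2+\frac{50\Lambda^2}{\kappa t_0^2}\le\frac{\sigma^2\Lambda^2}9,$$

$$R_2(x_r,\mu_r)\le\Big(\frac23+\frac1{37}\Big)\frac{\sigma\Lambda}{K\sqrt\kappa\,t_0}\le\delta.$$

Assumption 2 therefore applies at $(x_r,\mu_r)$ and gives

$$\sigma\|\mu_r\|\le M+R_1(x_r,\mu_r)\le M+2s_r\le\sigma\Lambda.$$

This closes the induction. Summing (7) gives $\sum_{r\ge2}\alpha_rs_r^2\le128(V_1-\frac{31}{32}f^\star)\le C$. The residual bound follows from (3) and (6). ∎

## D Convergence Rate of GDPA to KKT Points

### D.1 Proof of Lemma 4

For $a=s,2s,4s,\dots$, let

$$I_a=\{r\ge2:\ B\le t_r<2B,\ a<s_r\le2a\}.$$

For $r\in I_a$ we have $\alpha_r\ge1/(2KB)$, so Lemma 3 gives $|I_a|\le CBa^{-2}$. This implies

$$|I_a|\le CBa^{\nu-2} \tag{19}$$

if $\nu=0$, and also if $a$ exceeds a fixed positive threshold.

Now let $\nu>0$ and let $a$ be small. For $r\in I_a$ we have $t_r^{-2}\le B^{-2}\le4a$. Lemmas 2 and 3 give

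$$R(x_r,\mu_r)\le Ca,\qquad \big|V_r-\tfrac{31}{32}f_r\big|\le Ca.$$

By Definition 2, the values $V_r$ with $r\in I_a$ lie in at most $Ca^{\nu-1}$ intervals of length $Ca$.

If $r<r'$ both belong to $I_a$, then (7) gives

$$V_r-V_{r'}\ge V_{r'-1}-V_{r'}\ge\frac{a^2}{256KB}.$$

Each interval therefore contains at most $1+CB/a$ of these values. This proves (19) in the remaining case. Summing (19) over $a=2^js$, $j\ge0$, proves the lemma. ∎

### D.2 Proof of Theorem 1

The multiplier bound is part of Lemma 3.

**(a)** Call an index $r\ge1$ *successful* if $s_r\le t_r^{-2}$. At a successful index, Lemma 3 gives $R(x_r,\mu_r)\le C_1t_r^{-2}$. Put $\bar t=\max\{t_0,\sqrt{C_1/\epsilon}\}$. Any successful index with $t_r\ge\bar t$ yields an $\epsilon$-KKT pair.

Until the first such index, (4) keeps $t_r<\bar t+1$. There are at most $512(\bar t+1)$ successful indices in that period.

An unsuccessful index with $B\le t_r<2B$ has $s_r>(2B)^{-2}$. By Lemma 4, there are at most $CB^{5-2\nu}$ such indices. Summing over $B=2^jt_0\le\bar t+1$ bounds the whole period by

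$$C\bar t^{\,5-2\nu}\le C\epsilon^{-5/2+\nu}.$$

**(b)** The schedule satisfies (5), because $(r+1)^q-r^q\le1$. Let $B=t_T$. Then $B\asymp T^q$, and $B\le t_r<2B$ for $T\le r<2T$.

For $A\ge1$, Lemma 4 bounds the number of these indices with $s_r>AB^{-2}$ by

$$CA^{\nu-2}B^{5-2\nu}\le C'A^{-1}T.$$

For a large constant $A$, this is at most $T/4$. Every remaining index satisfies $R(x_r,\mu_r)\le C(A+1)B^{-2}=\mathcal O(T^{-2q})$. ∎

Corollary 1 follows by taking $\nu=0$ or the values in Proposition 1.

### D.3 Proof of Theorem 2

**Assumptions for $\mathbb P2$.** Assumption 1 holds with $M$ and $U$ replaced by $\sqrt{M^2+\rho^2}$ and $\sqrt{U^2+1}$. The transposed Jacobian maps $\mu$ to $(J^{\mathsf T}\mu,-\mu,0)$. Since $\mathcal K$ is self-dual, $-\mathcal N_{\mathcal K}(w,\xi)\subseteq\mathcal K$. Moreover,

$$\operatorname{dist}\big((-\mu,0),\mathcal K\big)=\|\mu\|/\sqrt2.$$

Thus Assumption 2 holds with $\sigma=1/\sqrt2$ and $\delta=\infty$. The stated starting point is feasible.

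**Transfer of the residual.** Suppose that $(x,w,\xi;\mu)$ has residual at most $e$ for $\mathbb P2$. We show that $\xi\le Ce$ when $e$ is sufficiently small. We may assume $\xi>0$ and $e<\rho$.

The point $(w,\xi)$ cannot be interior to $\mathcal K$, because the residual would then be at least $\rho$. Hence $w=\xi\hat w$ with $\|\hat w\|=1$, and

$$-\mathcal N_{\mathcal K}(w,\xi)=\{a(-\hat w,1):a\ge0\}.$$

The vector $(-\mu,\rho)$ is within $e$ of this ray, so $\|\mu-\rho\hat w\|\le2e$.

There is also $z\in\mathcal N_{\mathbb R^m_+}(\mu)$ with $\|g(x)-w-z\|\le e$. This vector is nonpositive and vanishes on the support of $\mu$. Therefore $[\xi\mu/\rho+z]_+=\xi\mu/\rho$, and

$$\|g_+(x)-\xi\mu/\rho\|\le\hat e\triangleq e+2e\xi/\rho.$$

Stationarity in $x$ gives $\operatorname{dist}(J(x)^{\mathsf T}\mu,-\mathcal N_{\mathcal X}(x))\le M+e$. Assumption 3 now yields

$$\sigma_0\big(\xi(1-2e/\rho)-\hat e\big)\le\sigma_0\|g_+(x)\|\le\frac\xi\rho(M+e)+U\hat e.$$

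Since $M/\rho=\sigma_0/2$, we obtain $\xi(\sigma_0/2-Ce)\le(\sigma_0+U)e$. This proves $\xi\le Ce$ for small $e$.

It follows that $R(x,\mu)\le e+\|w\|\le Ce$ for problem (1). The two objective values differ by $\rho\xi\le Ce$. Hence every Sard exponent of (1) is also one of $\mathbb P2$. Applying Theorem 1 to $\mathbb P2$ and transferring the residual completes the proof. ∎

## E Proofs of the Auxiliary Results

### E.1 Proof of Proposition 1

We adapt the curve-selection argument of Kurdyka (1998) and the polynomial approximation argument of Yomdin (1983) to KKT pairs. We use two standard facts about o-minimal structures (van den Dries and Miller, 1996).

1. A definable family of nonempty sets has a definable selection.
2. For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, there is $N_0$ such that each domain is a union of at most $N_0$ points and open intervals. On each of these intervals, the map is $C^1$ with monotone coordinates.

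**A uniform bound.** Fix $\mathcal X$ and $\Lambda$, and let $(f,g)$ range over a definable family of $C^1$ data. Set

$$Z_s=\{(x,\mu):\ x\in\mathcal X,\ \mu\ge0,\ \|\mu\|\le\Lambda,\ R(x,\mu)\le s\}.$$

For $c\in\mathcal L(Z_s)$, select $(x(c),\mu(c))\in Z_s$ with $\mathcal L(x(c),\mu(c))=c$. By the first fact, the selection can be made definable jointly in $c$, $s$ and the data. Apply the second fact to it.

Let $c$ lie in one of the resulting open intervals. For $n\in\mathcal N_{\mathcal X}(x(c))$, the function $\langle n,x(\cdot)\rangle$ is maximal at $c$, so $\langle n,x'(c)\rangle=0$. Likewise, $\mu'(c)$ is orthogonal to $\mathcal N_{\mathbb R^m_+}(\mu(c))$. Consequently,

$$1=\langle\nabla_x\mathcal L,x'\rangle+\langle g,\mu'\rangle\le s\big(\|x'\|+\|\mu'\|\big).$$

The coordinates are monotone, so integration bounds the length of the interval by $s(d\operatorname{diam}\mathcal X+m\Lambda)$. On $Z_s$ we also have $|f-\mathcal L|\le\Lambda s$.

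Thus $\mathcal V(s)$ is covered by a number of intervals of length $s$ that is bounded independently of $s$ and of the member of the family. This proves (a).

**Smooth data.** Let $h=s^{1/k}$. Cover $\mathcal X$ by $\mathcal O(h^{-d})$ balls of radius $h$ centered in $\mathcal X$. For each ball, replace $f,g$ by their Taylor polynomials of degree $k$ at its center.

On the intersection of the ball with $\mathcal X$, values and first derivatives change by $\mathcal O(h^k)=\mathcal O(s)$. A pair in $Z_s$ with $x$ in that ball therefore has residual $\mathcal O(s)$ for the polynomial data. Its objective value changes by $\mathcal O(s)$.

Polynomials of degree at most $k$ form one definable family. By the uniform bound, each ball contributes $\mathcal O(1)$ intervals of length $s$. The total is $\mathcal O(s^{-d/k})$, which proves (b). ∎

### E.2 Proof of Proposition 2

Write $x_r=(a_r,b_r)$, and suppose that $\bar R=\max\{R^{(r)},R^{(r+1)}\}\le1/4$.

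For $j=r,r+1$, we have $a_j\le\bar R$. If $a_j=-1$, stationarity forces $\mu_j\ge3/4$, and then $R_2=1$, a contradiction. Hence $a_j$ is interior to $[-1,1]$, and $|\mu_j-1|\le\bar R$.

The primal update gives $|a_{r+1}-a_r|\le\alpha_r\bar R$. By Lemma 1 and $\alpha_r\beta_r\le1$,

$$1-\bar R\le\mu_{r+1}\le(1-\tau_{r+1})(1+\bar R)+\beta_{r+1}\bar R+\bar R.$$

Thus $\tau_{r+1}\le(3+\beta_{r+1})\bar R$, which is the first bound.

The second coordinate satisfies $b_{r+1}=b_r(1-\alpha_rb_r^{2N-2})\in(0,1]$. Choose $C_N$ such that $(1-z)^{-(2N-2)}\le1+C_Nz$ on $[0,1/2]$. Then

$$b_{r+1}^{-(2N-2)}\le b_r^{-(2N-2)}+C_N\alpha_r.$$

Summing this inequality and using $R^{(r)}\ge b_r^{2N-1}$ gives the second bound. ∎
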